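# A renormalized CLT for the trace norm, with application to empirical covariance operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized sums of centered i.i.d. nuclear operators may fail the CLT in the trace class, and their trace norm may tend to infinity. We prove that this norm, minus its expectation, converges in law whenever the trace norm of the summands is square integrable. The limit is a renormalized trace norm of a Gaussian operator which need not be nuclear. The result is uniform over deterministic nuclear shifts, and it extends to stationary functions of an i.i.d. sequence with summable dependence coefficients. For the empirical covariance operator of i.i.d. random functions it requires a fourth moment and no condition on the eigenvalues. For i.i.d. Gaussian functions with covariance $\Gamma$, and symmetric shifts, the $L^2$ error is at most $C\,\mathrm{tr}(\Gamma)(\log n)^3/\sqrt n$ with a universal constant $C$.

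*Key words:* Trace norm; Renormalization; Covariance operators; Dimension-free Gaussian approximation; Permutation tests

## 1 About limit laws for the trace norm

Let $X_1,\dots,X_n$ be i.i.d. centered random elements of a real separable Hilbert space $H$ with norm $|\cdot|$. With $(u\otimes v)(x)=\langle u,x\rangle v$, put
$$\Gamma=\mathbb E(X_1\otimes X_1),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad S_n=\sqrt n\,(\Gamma_n-\Gamma),$$
and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma$. If $\mathbb E|X_1|^4<\infty$, then $S_n$ converges in law to a Gaussian operator $G$ for the Hilbert-Schmidt norm (Dauxois, Pousse and Romain (1982)). Later work has mostly kept this norm, from Bosq (2000) to Düker and Zoubouloglou (2025).

Mas (2006) argued that covariance operators should be measured in the trace norm $\|\cdot\|_1$. He proved the CLT for that norm when $\sum\sqrt{\lambda_j}<\infty$ and the principal components have bounded kurtosis. An exact criterion can be derived from the cotype 2 property of the trace class (Tomczak-Jaegermann (1974)) and the Khintchine inequality of Lust-Piquard and Pisier (1991). But some restriction is unavoidable. For Gaussian data with $\lambda_j=j^{-a}$ and $1<a\le3/2$, the norm $\|S_n\|_1$ tends to infinity in probability (Remark 7). In such cases concentration inequalities are available (de Acosta (1981), Kashlak, Aston and Nickl (2019)), but we know of no limit law.

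We show that the divergence is purely deterministic. Under the sole condition $\mathbb E|X_1|^4<\infty$,
$$\|S_n\|_1-\mathbb E\|S_n\|_1\ \xrightarrow{\ w\ }\ \Lambda:=\lim_{d\to\infty}\big(\|\Pi_dG\Pi_d\|_1-\mathbb E\|\Pi_dG\Pi_d\|_1\big),\tag{1}$$
where $\Pi_d$ projects on the first $d$ vectors of any orthonormal basis. The last limit exists in $L^2$ even when $\|G\|_1=\infty$ almost surely. More precisely:

- Theorem 3 proves (1) for general nuclear summands under a weak dependence assumption. It treats $\|S_n+K\|_1$ uniformly over all nuclear $K$.
- Proposition 4 describes a nondegenerate $\Lambda$. Its law is continuous and never normal, and it is bounded below exactly when $\mathbb E\|G\|_1<\infty$.
- Theorem 8 gives the rate $\mathrm{tr}(\Gamma)(\log n)^3/\sqrt n$ for i.i.d. Gaussian data, for every $\Gamma$ and uniformly over symmetric nuclear $K$. Up to the logarithm, this uniform rate is already optimal in dimension one.
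- Proposition 12 gives the local power of the two-sample permutation test based on the trace norm.

The closest precedents are commutative. Del Barrio, Giné and Matrán (1999) found limit laws for the centered $L^1$ norm of the empirical process in cases where the CLT in $L^1$ fails. Del Barrio and Loubes (2019) treated centered transport costs, and we borrow their use of the Efron-Stein inequality on a remainder. An $L^1$ norm is additive over disjoint sets of coordinates. The trace norm has no such property, and Lemma 1 is our substitute for it.

Theorem 8 compares a Wishart matrix with a Gaussian symmetric matrix in arbitrary dimension. In total variation this is possible only when the dimension is $o(n^{1/3})$ (Bubeck, Ding, Eldan and Rácz (2016)). Our proof relies instead on the eigenvalue density bound of Aizenman, Peled, Schenker, Shamis and Sodin (2017).

The centering in (1) depends on the unknown law, and we do not estimate it. It cancels in the permutation test, but (1) alone does not provide confidence balls for $\Gamma$.

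## 2 Increments of the trace norm

We write $s_1(A)\ge s_2(A)\ge\dots$ for the singular values of a compact operator. The trace class and the Hilbert-Schmidt class are $(\mathcal C_1,\|\cdot\|_1)$ and $(\mathcal C_2,\|\cdot\|_2)$. The operator norm is $\|\cdot\|_\infty$, and $\langle A,B\rangle=\mathrm{tr}A^*B$. The letters $c,C$ denote positive universal constants, and $\mathrm{sd}$ is the standard deviation.

Fix an orthonormal basis and set $[A]_d=\Pi_dA\Pi_d$, with $[A]_0=0$. This map is a contraction on $\mathcal C_1$ and on $\mathcal C_2$, and it converges pointwise to the identity on each of them.

For $A,B\in\mathcal C_1$ put
$$D(A,B)=\|A+B\|_1-\|A\|_1 .$$
The trace norm is not continuous for the Hilbert-Schmidt topology, but its increments are.

**Lemma 1** *If $A,A'\in\mathcal C_1$ and $B$ has rank at most $r$, then*
$$|D(A,B)-D(A',B)|\le2\sqrt{r\,\|B\|_2\,\|A-A'\|_2}.$$

**Proof.** For $\eta>0$ let $f(x)=\big(x^2-(x-\eta)_+^2\big)/(2\eta)$ and $F(A)=\sum_jf(s_j(A))$. Consider the closed convex set $\mathcal B=\{U\in\mathcal C_2:\|U\|_\infty\le\eta\}$. Then
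$$2\eta F(A)=\|A\|_2^2-\mathrm{dist}(A,\mathcal B)^2 .$$
Hence $\eta\nabla F$ is the metric projection of $\mathcal C_2$ onto $\mathcal B$, which is 1-Lipschitz. It follows that
$$|F(A+B)-F(A)-F(A'+B)+F(A')|\le\|B\|_2\|A-A'\|_2/\eta .$$

The function $h(x)=x-f(x)$ is nondecreasing on $[0,\infty)$ with values in $[0,\eta/2]$. Since $s_{j+r}(A+B)\le s_j(A)$ and $s_{j+r}(A)\le s_j(A+B)$,
$$\Big|\sum_jh(s_j(A+B))-\sum_jh(s_j(A))\Big|\le r\eta/2 .$$
The same holds for $A'$. The quantity to be bounded is therefore at most $r\eta+\|B\|_2\|A-A'\|_2/\eta$, and we minimize in $\eta$. ∎

We also have $|D(A,B)-D(A,B')|\le\|B-B'\|_1$, and finite rank operators are dense in $\mathcal C_1$. So $D$ has a unique jointly continuous extension to $\mathcal C_2\times\mathcal C_1$. The extension is convex and 1-Lipschitz in $B$, and $D(A,0)=0$. By homogeneity and continuity,
$$t^{-1}D(A,tB)=D(A/t,B)\longrightarrow\|B\|_1\qquad(t\to+\infty).\tag{2}$$

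## 3 Main results

### 3.1 The limit theorem

Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d., and let $T_i=g\big((\xi_{i+j})_{j\in\mathbb Z}\big)$ for a measurable $\mathcal C_1$-valued map $g$. A superscript $j$ indicates that $\xi_j$ has been replaced by an independent copy. In this section $S_n=n^{-1/2}\sum_{i=1}^nT_i$. Our assumption uses the dependence coefficients of Wu (2005):
$$\mathcal A:\qquad \mathbb E\|T_0\|_1^2<\infty,\qquad\mathbb ET_0=0,\qquad\sum_{i\in\mathbb Z}\big(\mathbb E\|T_i-T_i^0\|_1^2\big)^{1/2}<\infty .$$
The last condition follows from the first when the $T_i$ are i.i.d. (take $\xi_i=T_i$), or when $g$ depends on finitely many coordinates. Set
$$\delta_m=\sum_{i\in\mathbb Z}\Big(\mathbb E\big\|T_i-T_i^0-[T_i-T_i^0]_m\big\|_1^2\Big)^{1/2},\qquad\omega_d=2\min_{0\le m\le d}\Big(\delta_m+\sqrt{m\,\delta_0\,\delta_d}\Big).$$
Under $\mathcal A$, dominated convergence gives $\delta_m\to0$, and so $\omega_d\to0$.

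Tightness in $\mathcal C_1$ would require $\|S_n-[S_n]_d\|_1$ to be small. The following weaker property needs no spectral condition.

**Proposition 2** *Under $\mathcal A$, for all $n$, $d$ and $K\in\mathcal C_1$,*
$$\mathrm{sd}\big(\|S_n+K\|_1-\|[S_n]_d+K\|_1\big)\le\omega_d .$$

**Proof.** Fix $m\le d$, and put $B=[S_n]_m$ and $R=S_n-B$. Let $a_i$ be the $i$-th term of the series $\delta_m$. By stationarity and Minkowski's inequality,
$$\sum_{j\in\mathbb Z}\mathbb E\|R-R^j\|_1^2\le\frac1n\sum_{j\in\mathbb Z}\Big(\sum_{i=1}^na_{i-j}\Big)^2\le\delta_m^2 .$$
Apply the Efron-Stein inequality to $F(R)$, where $F$ is any 1-Lipschitz function on $\mathcal C_1$. Apply it also to each coordinate of $R$ in $\mathcal C_2$, and sum. This gives
$$\mathrm{sd}\,F(S_n-[S_n]_m)\le\delta_m,\qquad\mathbb E\|S_n-[S_n]_m\|_2^2\le\delta_m^2 .\tag{3}$$

Since $[S_n]_d=[R]_d+B$, the variable in the statement equals
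$$\|R+K\|_1-\|[R]_d+K\|_1+\big\{D(R+K,B)-D([R]_d+K,B)\big\}.$$
By (3), each of the first two terms has standard deviation at most $\delta_m$. By Lemma 1, the square of the term in braces is at most $4m\|S_n\|_2\|S_n-[S_n]_d\|_2$. Its expectation is at most $4m\delta_0\delta_d$, by (3) and the Cauchy-Schwarz inequality. ∎

**Theorem 3** *Assume $\mathcal A$. Then $S_n$ converges weakly in $\mathcal C_2$ to a centered Gaussian operator $G$, and the following hold.*

*(i) For every $K\in\mathcal C_1$ the limit*
$$\Lambda_K=\lim_{d\to\infty}\big(\|[G]_d+K\|_1-\mathbb E\|[G]_d+K\|_1\big)$$
*exists in $L^2$, uniformly in $K$. It does not depend on the basis.*

*(ii) Copies of the $S_n$ can be defined on the same probability space as $G$ so that $\mathbb E\|S_n-G\|_2^2\to0$ and*
$$\sup_{K\in\mathcal C_1}\mathbb E\big(\|S_n+K\|_1-\mathbb E\|S_n+K\|_1-\Lambda_K\big)^2\longrightarrow0 .$$

*(iii) Let $\zeta_n$ be random elements of a separable metric space such that $(S_n,\zeta_n)\xrightarrow{w}(G,\zeta)$. Then*
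$$\big(S_n,\ \zeta_n,\ \|S_n\|_1-\mathbb E\|S_n\|_1\big)\xrightarrow{w}(G,\zeta,\Lambda_0).$$

**Proof.** For a real sequence satisfying the scalar form of $\mathcal A$, the normalized sums converge in law and in variance to a centered, possibly degenerate, normal law (El Machkouri, Volný and Wu (2013)). By the Cramér-Wold device, each $[S_n]_d$ converges to a Gaussian law in the quadratic Wasserstein distance. By (3), the laws of $S_n$ form a Cauchy sequence for this distance on $\mathcal C_2$. Their limit $G$ has Gaussian compressions, so it is Gaussian. Skorokhod's representation and the convergence of second moments give copies with $\mathbb E\|S_n-G\|_2^2\to0$.

Let $\Lambda_{K,d}$ be the variable under the limit in (i). Proposition 2 gives
$$\mathrm{sd}\big(\|[S_n]_d+K\|_1-\|[S_n]_{d'}+K\|_1\big)\le\omega_d+\omega_{d'} .$$
Since $\|[S_n-G]_d\|_1\le\sqrt d\,\|S_n-G\|_2$, we can let $n\to\infty$ and obtain $\|\Lambda_{K,d}-\Lambda_{K,d'}\|_{L^2}\le\omega_d+\omega_{d'}$. So $\Lambda_K$ exists, and $\|\Lambda_K-\Lambda_{K,d}\|_{L^2}\le\omega_d$.

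The square root of the supremum in (ii) is then at most
$$2\omega_d+\big(d\,\mathbb E\|S_n-G\|_2^2\big)^{1/2}.$$
Letting $n\to\infty$ and then $d\to\infty$ proves (ii). The same copies serve for every basis, so $\Lambda_K$ does not depend on the basis.

Finally, (iii) holds with $\|[S_n]_d\|_1$ and $\Lambda_{0,d}$ in place of $\|S_n\|_1$ and $\Lambda_0$, by continuous mapping. Both replacements cost at most $\omega_d$ in $L^2$, and Theorem 4.2 of Billingsley (1968) concludes. ∎

### 3.2 The limit law

Choose a subsequence of integers $d$ along which $\Lambda_{0,d}$ converges almost surely. Let $\mathcal D$ be the Borel set of those $A\in\mathcal C_2$ for which
$$\Lambda(A)=\lim\big(\|[A]_d\|_1-\mathbb E\|[G]_d\|_1\big)$$
exists in $\mathbb R$ along this subsequence. Then $G\in\mathcal D$ and $\Lambda_0=\Lambda(G)$ almost surely. By continuity of $D$, we have $\mathcal D+\mathcal C_1=\mathcal D$ and
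$$\Lambda(A+B)=\Lambda(A)+D(A,B),\qquad A\in\mathcal D,\ B\in\mathcal C_1 .\tag{4}$$
Put $\mu=\mathbb E\|G\|_1\in[0,\infty]$.

**Proposition 4** *Assume $\mathcal A$, and suppose that $G$ is not almost surely zero. The distribution function of $\Lambda(G)$ is continuous and log-concave. It vanishes to the left of $-\mu$ and is strictly increasing on $(-\mu,\infty)$. The law of $\Lambda(G)$ is not normal.*

**Proof.** Write the Karhunen-Loève expansion $G=\sum g_kh_k$ in $\mathcal C_2$, with independent standard normal $g_k$. Let $\sigma$ be the supremum of $\|h\|_1$ over finite sums $h=\sum a_kh_k$ with $\sum a_k^2=1$. If $U=[U]_d$ and $\|U\|_\infty\le1$, then (3) with $m=0$ gives $|\langle U,h\rangle|\le\mathrm{sd}\langle U,G\rangle\le\delta_0$. Hence $0<\sigma\le\delta_0$, and each $h_k$ is nuclear.

*The right tail.* For $h$ as above put $\gamma=\sum a_kg_k$, which is independent of $G-\gamma h$. By (4), (2) and dominated convergence,
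$$\mathbb E[\Lambda(G)\mid\gamma=t]=t\|h\|_1+o(t)\qquad(t\to+\infty).$$
So $\Lambda(G)$ is unbounded above. Jensen's inequality also yields
$$\liminf_{s\to\infty}s^{-2}\log\mathbb Ee^{s\Lambda(G)}\ge\sigma^2/2 .$$
A normal variable with this property has variance at least $\sigma^2$. But $\|[G]_d\|_1$ is an even $\sigma$-Lipschitz function of $(g_k)$. Its Hermite expansion has no term of degree one, so its variance is at most $\sigma^2/2$. The same bound holds for $\Lambda(G)$, which is therefore not normal.

*The left endpoint.* Clearly $\Lambda(G)\ge-\mu$. Put $G_r=\sum_{k\le r}g_kh_k$. This operator is independent of $G-G_r$, and its trace norm is arbitrarily small with positive probability. By (4) and $\mathbb E\Lambda(G)=0$, for $p\le r$,
$$\operatorname{ess\,inf}\Lambda(G)\le\mathbb E\Lambda(G-G_r)=-\mathbb ED(G-G_r,G_r)\le-\mathbb ED(G-G_r,G_p).$$
The last step is Jensen's inequality. As $r\to\infty$ the right side tends to $-\mathbb E\|G_p\|_1$. By lower semicontinuity and Fatou's lemma, $\liminf_p\mathbb E\|G_p\|_1\ge\mu$. So the essential infimum is $-\mu$.

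*Regularity.* Gaussian measures are log-concave, so each $\Lambda_{0,d}$ has a log-concave distribution function. This property passes to weak limits. On $(-\mu,\infty)$ the logarithm of the distribution function of $\Lambda(G)$ is thus finite, concave and negative, and it tends to zero. It is therefore continuous and strictly increasing there. If $\mu<\infty$, then $\Lambda(G)=\|G\|_1-\mu$, and there is no atom at $-\mu$ because $\mathbb P(G=0)=0$. ∎

**Remark 5** *For i.i.d. summands satisfying $\mathcal A$, the CLT in $\mathcal C_1$ is equivalent to $\mu<\infty$, because $\mathcal C_1$ has cotype 2 (see Araujo and Giné (1980)). So it fails exactly when the support of $\Lambda(G)$ is the whole line. In that case $\mathbb E\|S_n\|_1\to\infty$ by Fatou's lemma, and $\|S_n\|_1\to\infty$ in probability by (3).*

## 4 Application to empirical covariance operators

### 4.1 Covariance and cross-covariance operators

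**Proposition 6** *Let $(X_i,Y_i)$ be centered random elements of $H\times H$. Suppose that one of the following holds:*

*(a) the pairs are i.i.d. and $\mathbb E|X_1|^2|Y_1|^2<\infty$;*

*(b) the pairs are functions of $(\xi_{i+j})_j$ as in Section 3.1, they have finite fourth moments, and*
$$\sum_{i\in\mathbb Z}\big(\mathbb E|X_i-X_i^0|^4+\mathbb E|Y_i-Y_i^0|^4\big)^{1/4}<\infty .$$

*Then Theorem 3 applies to $T_i=X_i\otimes Y_i-\mathbb E(X_1\otimes Y_1)$.*

**Proof.** We have $\|x\otimes y\|_1=|x||y|$ and $\|x\otimes y-x'\otimes y'\|_1\le|x-x'||y|+|x'||y-y'|$. Assumption $\mathcal A$ follows, in case (b) by the Cauchy-Schwarz inequality. ∎

Taking $Y_i=X_i$ in (a) proves (1). Taking also $K=\sqrt n(\Gamma-\Gamma_0)$ describes the fluctuations of $\sqrt n\|\Gamma_n-\Gamma_0\|_1$, uniformly over all nuclear $\Gamma_0$. If $X_1$ and $Y_1$ are independent, (a) asks only for second moments.

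Condition (b) with $Y_i=X_{i+h}$ covers the autocovariances of a linear process $X_i=\sum_ka_k(\xi_{i-k})$ when $\sum\|a_k\|_\infty<\infty$ and the innovations are centered with a fourth moment. This includes autoregressions whose operator has spectral radius less than one.

**Remark 7** *For i.i.d. Gaussian data, $G=\Gamma^{1/2}W\Gamma^{1/2}$ in an eigenbasis of $\Gamma$. Here $W$ is a GOE array: it is symmetric, with independent centered normal entries of variance 2 on the diagonal and 1 above it. A $k\times k$ GOE matrix has expected trace norm at least $ck^{3/2}$. Keeping only the dyadic diagonal blocks of $G$ does not increase its trace norm, so*
$$\mu\ge c\sum_{l\ge0}2^{3l/2}\lambda_{2^{l+1}} .$$
*Thus the CLT in $\mathcal C_1$ fails whenever $\sum\sqrt j\,\lambda_j=\infty$.*

### 4.2 A dimension-free rate for Gaussian data

**Theorem 8** *Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. centered Gaussian with arbitrary covariance operator $\Gamma$. There is a coupling of $S_n=\sqrt n(\Gamma_n-\Gamma)$ and $G$ such that, for every symmetric $K\in\mathcal C_1$,*
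$$\Big(\mathbb E\big(\|S_n+K\|_1-\mathbb E\|S_n+K\|_1-\Lambda_K\big)^2\Big)^{1/2}\le C\,\mathrm{tr}(\Gamma)\,\frac{(\log n)^3}{\sqrt n}.$$
*The constant $C$ is universal.*

When $G$ is not nuclear, no coupling brings $S_n$ close to $G$ in trace norm. We couple them in operator norm, and compare the gradients $\operatorname{sgn}(S_n+K)$ and $\operatorname{sgn}(G+K)$ of the trace norm, with $\operatorname{sgn}0=0$. Two lemmas on real symmetric matrices are needed. Inequalities between such matrices refer to quadratic forms.

**Lemma 9** *Let $A,Q$ be symmetric with $\|Q\|_\infty\le\rho$, where $\rho>0$. Put $w(x)=\min(1,\rho/|x|)$. Then*
$$\pm\big(\operatorname{sgn}(A+Q)-\operatorname{sgn}A\big)\le12\,w(A).$$

**Proof.** Define
$$\theta(x)=\frac2\pi\int_\rho^\infty\frac{x\,dy}{x^2+y^2}=\frac2\pi\arctan\frac x\rho,\qquad\psi(x)=\int_\rho^\infty\frac{\rho\,dy}{x^2+y^2}=\frac\rho x\arctan\frac x\rho .$$
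Then $|\operatorname{sgn}-\theta|\le w\le\frac4\pi\psi$ and $\psi\le\frac\pi2w$.

For $y\ge\rho$ let $R=(A-iy)^{-1}$ and $R'=(A+Q-iy)^{-1}$. These matrices are complex symmetric, and $R'-R=-R'QR$. For every real vector $v$ it follows that
$$|R'v|\le2|Rv|,\qquad|v^{\mathsf T}(R'-R)v|\le2\rho|Rv|^2 .$$
Moreover $|Rv|^2=v^{\mathsf T}(A^2+y^2)^{-1}v$ and $\operatorname{Re}R=A(A^2+y^2)^{-1}$. Integrating in $y$ gives
$$\psi(A+Q)\le4\psi(A),\qquad\pm\big(\theta(A+Q)-\theta(A)\big)\le\tfrac4\pi\psi(A).$$
The difference of the signs is therefore bounded by $\frac4\pi(4+1+1)\psi(A)\le12\,w(A)$. ∎

The second lemma uses Theorem 1 of Aizenman et al. (2017), which reads as follows in our normalization. If $W_k$ is a $k\times k$ GOE matrix, $A$ is any deterministic symmetric matrix and $I$ is an interval, then
$$\mathbb E\,\#\{\text{eigenvalues of }A+W_k\text{ in }I\}\le C\sqrt k\,|I| .\tag{5}$$
The idea of applying (5) to a Schur complement is taken from Peled, Schenker, Shamis and Sodin (2019).

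**Lemma 10** *Let $\Gamma$ be a positive definite matrix, $A$ a symmetric matrix and $W$ a GOE matrix, all of the same size. Let $s>0$, and let $\phi\ge0$ be continuous with compact support. Put*
$$\Xi=A+\sqrt s\,\Gamma^{1/2}W\Gamma^{1/2},\qquad\Theta=\Gamma^{1/2}\,\mathbb E\phi(\Xi)\,\Gamma^{1/2}.$$
*Then $s_k(\Theta)\le C(sk)^{-1/2}\int\phi$ for every $k$.*

**Proof.** Let $P$ project on $k$ leading eigenvectors of $\Theta$, and put $B=\Gamma^{1/2}P\Gamma^{1/2}$. Let $\Phi$ be a primitive of $\phi$, and let $\nu(\cdot)$ count positive eigenvalues. For $t>0$,
$$\mathrm{tr}\,\Phi(\Xi+tB)-\mathrm{tr}\,\Phi(\Xi)=\int\phi(x)\big\{\nu(\Xi+tB-x)-\nu(\Xi-x)\big\}\,dx .\tag{6}$$

Fix $x$. The matrix $\Xi+tB-x$ is congruent to
$$\Gamma^{-1/2}(A-x)\Gamma^{-1/2}+\sqrt s\,W+tP .$$
Split this matrix into blocks along the range and the kernel of $P$. By orthogonal invariance, the block $W_k$ of $W$ on the range of $P$ is a GOE matrix, independent of the other blocks. The diagonal block on the kernel, if there is one, does not involve $t$ and is almost surely invertible. Its Schur complement is $A'+\sqrt s\,W_k+tI_k$, where $A'$ does not involve $t$ and is independent of $W_k$.

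By Sylvester's law of inertia, the term in braces in (6) is the number of eigenvalues of $A'+\sqrt s\,W_k$ in $(-t,0]$. By (5), its expectation is at most $Ct\sqrt{k/s}$. Divide (6) by $t$, take expectations and let $t\downarrow0$. Fatou's lemma gives
$$k\,s_k(\Theta)\le\mathrm{tr}(P\Theta)=\mathbb E\,\mathrm{tr}\big(B\phi(\Xi)\big)\le C\sqrt{k/s}\int\phi .\qquad∎$$

**Proof of Theorem 8.** By homogeneity it suffices to obtain the bound $C(\log n)^3/\sqrt n$ when $\mathrm{tr}\,\Gamma\le1$. In that case $j\lambda_j\le1$. By (3) and Theorem 3, both $\|S_n+K\|_1$ and $\Lambda_K$ have standard deviation at most $\delta_0\le C$. So we may assume that $n$ exceeds a large universal constant.

*Step 1: the coupling.* Let $e_j$ be the eigenvectors of $\Gamma$ with positive eigenvalues, and let $z=(z_{ij})_{i\ge j}$ be independent standard normal variables. Let $N$ be the lower triangular array with $N_{ij}=z_{ij}$ for $i>j$ and $N_{jj}=z_{jj}/\sqrt2$. Set
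$$G=\Gamma^{1/2}(N+N^{\mathsf T})\Gamma^{1/2}.$$
Put $m_j=(n-j+1)_+$. For $j\le n$, let $\chi_j$ be the increasing function of $z_{jj}$ which has the chi law with $m_j$ degrees of freedom, and put
$$y_j=\sum_{i>j}\sqrt{\lambda_i}\,z_{ij}e_i,\qquad\ell_j=\sqrt{\lambda_j}\,\chi_je_j+y_j .$$
By Bartlett's decomposition, $\sum_{j\le n}\ell_j\otimes\ell_j$ has the law of $n\Gamma_n$. We take $S_n=n^{-1/2}\big(\sum_{j\le n}\ell_j\otimes\ell_j-n\Gamma\big)$.

This construction commutes with compression to the span of $e_1,\dots,e_d$ and of finitely many vectors of $\ker\Gamma$. Along an exhausting sequence of such spaces, the compressions of $K$ converge in $\mathcal C_1$ and those of $S_n$ converge in $L^2(\mathcal C_1)$. By Theorem 3(i), it is therefore enough to prove
$$\mathrm{sd}\big(\|S_n+K\|_1-\|G+K\|_1\big)\le C(\log n)^3/\sqrt n\tag{7}$$
in every finite dimension. By continuity we may also suppose that $\Gamma$ is positive definite.

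*Step 2: reduction to a quadratic function of $z$.* Put $\chi_j'=\sqrt{m_j}+z_{jj}/\sqrt2$. Rio (2009) proved that a sum of $m$ i.i.d. centered variables with a fourth moment stays within bounded quadratic Wasserstein distance of the centered normal law with the same variance, uniformly in $m$. The monotone coupling attains this distance. Applying this to $\chi_j^2-m_j$ gives
$$\|\chi_j^2-\chi_j'^2\|_{L^2}\le C .$$
We have $\chi_j+\chi_j'\ge\sqrt{m_j}/2$ outside an event of probability at most $e^{-m_j/4}$. Using the Cauchy-Schwarz inequality on that event, we also get $\|\chi_j-\chi_j'\|_{L^2}\le C/\sqrt{m_j}$.

Define $S'$ like $S_n$, with $\chi_j'$ in place of $\chi_j$. The vector $y_j$ is independent of $z_{jj}$, and $\mathbb E|y_j|^2\le1$. Hence
$$\big(\mathbb E\|S_n-S'\|_1^2\big)^{1/2}\le\frac C{\sqrt n}\sum_{j\le n}\Big(\lambda_j+\frac1{\sqrt{j(n-j+1)}}\Big)\le\frac C{\sqrt n}.$$
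It remains to bound the variance of
$$f(z)=\|S'+K\|_1-\|G+K\|_1 .$$

*Step 3: the perturbation $Q=S'-G$.* Let $J$ project on the coordinates $j\le n$, and put $M=\mathrm{diag}(\sqrt{m_j})$. Then
$$\sqrt n\,S'=\Gamma^{1/2}\big((M+NJ)(M+NJ)^{\mathsf T}-nI\big)\Gamma^{1/2}.$$
With $Z=\Gamma^{1/2}N$ and $E=(I-M/\sqrt n)\Gamma^{1/2}$, this gives
$$Q=\frac{ZJZ^{\mathsf T}}{\sqrt n}-ZE-EZ^{\mathsf T}-\frac{\Gamma(nI-M^2)}{\sqrt n}.$$
We have $1-\sqrt{m_j/n}\le\sqrt{j/n}$ and $n-m_j\le j$. Since $j\lambda_j\le1$, both $E$ and the last term have operator norm at most $n^{-1/2}$.

The linear map $z\mapsto Z$ satisfies $\|Z\|_1\le\|\Gamma^{1/2}\|_2\|N\|_2\le|z|$. Consequently, for every fixed matrix $U$ with $\|U\|_\infty\le1$,
$$\|Q\|_\infty\le\frac{(1+\|Z\|_\infty)^2}{\sqrt n},\qquad|\nabla_z\langle U,Q\rangle|\le\frac{2(1+\|Z\|_\infty)}{\sqrt n}.\tag{8}$$

For a matrix with independent centered entries, Latała (2005) proved that
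$$\mathbb E\|Z\|_\infty\le C\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}\Big].$$
Here the three sums are at most $i\lambda_i\le1$, $\mathrm{tr}\,\Gamma\le1$ and $3\sum i\lambda_i^2\le3$. Also $\|Z\|_\infty$ is 1-Lipschitz in $z$. Gaussian concentration now gives $\mathbb E\|Z\|_\infty^2\le C$, and shows that the event
$$\Omega=\{\|Q\|_\infty\le\rho\},\qquad\rho=C_1\frac{\log n}{\sqrt n},$$
has probability at least $1-1/n$ for a universal $C_1\ge1$.

*Step 4: the gradient of $f$.* Put $U=\operatorname{sgn}(G+K)$, $U'=\operatorname{sgn}(S'+K)$ and $V=U'-U$. For a fixed symmetric $A$ let $L(A)=\nabla_z\langle A,G\rangle$. The map $L$ is linear and deterministic, and
$$|L(A)|=\sqrt2\,\|\Gamma^{1/2}A\Gamma^{1/2}\|_2 .$$

The function $z\mapsto\|S'+K\|_1$ is locally Lipschitz, hence differentiable almost everywhere. Freeze $U'$ at a point of differentiability. The smooth function $\langle U',S'+K\rangle$ lies below $\|S'+K\|_1$ and touches it at that point, so the two gradients agree there. The same argument applies to $G$. Thus, almost everywhere,
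$$\nabla f=L(V\mathbf 1_\Omega)+r,\qquad r=L(V\mathbf 1_{\Omega^c})+\nabla_z\langle U',Q\rangle,$$
where $U'$ is frozen in the last term. By (8) and $|L(V)|^2\le8$, we have $\mathbb E|r|^2\le C/n$.

*Step 5: the variance of $f$.* The Poincaré inequality is too crude here, so we use the exact formula behind it (see Chatterjee (2014) for this strategy). Write $z=\sqrt{1-s}\,z'+\sqrt s\,z''$, where $z',z''$ are independent standard normal vectors, and let $\mathbb E''$ integrate over $z''$. Then
$$\mathrm{Var}f=\int_0^1\mathbb E\,\big|\mathbb E''\nabla f(z)\big|^2\,ds .\tag{9}$$
Indeed, a Hermite component $f_k$ of degree $k\ge1$ contributes $k(1-s)^{k-1}\mathbb Ef_k^2$ to the integrand.

Take $w$ as in Lemma 9 and put $\phi=(w-\rho)_+$. Then $0\le\phi\le1$, the support of $\phi$ lies in $[-1,1]$, and
$$\int\phi\le b:=2\rho\big(1+\log(1/\rho)\big).$$
For large $n$ we have $n^{-1/2}\le b\le1/2$ and $b\le C(\log n)^2/\sqrt n$.

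Lemma 9 gives $\pm V\mathbf 1_\Omega\le12\big(\rho I+\phi(G+K)\big)$. The right side involves only the Gaussian matrix $G$. With $\Theta_s=\Gamma^{1/2}\,\mathbb E''\phi(G+K)\,\Gamma^{1/2}$ we obtain
$$\pm\,\Gamma^{1/2}\,\mathbb E''(V\mathbf 1_\Omega)\,\Gamma^{1/2}\le12(\rho\Gamma+\Theta_s).$$
If $\pm A\le B$, then $\mathrm{tr}(B-A)(B+A)\ge0$, that is, $\|A\|_2\le\|B\|_2$. Therefore
$$\big|\mathbb E''L(V\mathbf 1_\Omega)\big|\le C\big(\rho+\|\Theta_s\|_2\big).$$

Given $z'$, Lemma 10 applies with $A=K+\sqrt{1-s}\,G(z')$. Moreover $0\le\Theta_s\le\Gamma$. These two facts yield
$$s_k(\Theta_s)^2\le C\min\Big(\frac{b^2}{sk},\frac1{k^2}\Big).$$
Integrating in $s$ and summing in $k$,
$$\int_0^1\|\Theta_s\|_2^2\,ds\le C\sum_{k\le b^{-2}}\frac{b^2}k\Big(1+\log\frac1{kb^2}\Big)+C\sum_{k>b^{-2}}\frac1{k^2}\le Cb^2\log^2(1/b).$$
By (9),
$$\mathrm{Var}f\le C\big(n^{-1}+\rho^2+b^2\log^2(1/b)\big)\le C(\log n)^6/n .$$
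Together with Step 2, this proves (7). ∎

**Remark 11** *The factor $n^{-1/2}$ in Theorem 8 cannot be improved. Take $H=\mathbb R$ and $\Gamma=1$, and let $K\to+\infty$. For any coupling, the left side tends to $\|S_n-G\|_{L^2}\ge|\mathbb E\sin S_n|$. The characteristic function of the chi-square law shows that $|\mathbb E\sin S_n|\sim4/(3e\sqrt n)$.*

### 4.3 The two-sample permutation test

Pigoli, Aston, Dryden and Secchi (2014) calibrate distances between empirical covariance operators by permutation. We consider the trace distance, calibrated by swaps within pairs.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples. Put
$$T_i=X_i\otimes X_i-Y_i\otimes Y_i,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^nT_i,\qquad S_n^\varepsilon=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iT_i,$$
where the $\varepsilon_i$ are independent uniform signs. Fix $\alpha\in(0,1)$. The test rejects when $\|S_n\|_1$ exceeds the $(1-\alpha)$-quantile $\hat q_n$ of $\|S_n^\varepsilon\|_1$ given the data. Its level is at most $\alpha$ when the two samples have the same law.

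Let $P$ be a centered law with a fourth moment, under which $X\otimes X$ is not almost surely constant. Let $G$ and $\Lambda$ be the limits obtained when both samples have law $P$, and let $q$ be the $(1-\alpha)$-quantile of $\Lambda(G)$.

**Proposition 12** *Let the $Y_i$ have law $P$ and the $X_i$ have law $P_n\ll P$, where $\sqrt n\big(\sqrt{dP_n/dP}-1\big)\to u/2$ in $L^2(P)$. Put $K=\int u(x)\,x\otimes x\,dP(x)$. Then the rejection probability converges to*
$$\mathbb P\big(\Lambda(G)+D(G,K)>q\big).$$
*This limit equals $\alpha$ if $K=0$, and it is strictly larger otherwise.*

**Proof.** Suppose first that both samples have law $P$, and put $c_n=\mathbb E\|S_n\|_1$. Each $T_i$ is then symmetric in law, so $S_n^\varepsilon$ has the law of $S_n$. For two independent sign sequences, $(S_n^\varepsilon,S_n^{\varepsilon'})$ converges in $\mathcal C_2\times\mathcal C_2$ to two independent copies of $G$. Applying Theorem 3(iii) twice, the pair $(\|S_n^\varepsilon\|_1-c_n,\|S_n^{\varepsilon'}\|_1-c_n)$ converges to two independent copies of $\Lambda(G)$.

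By Hoeffding's criterion (Lehmann and Romano (2005), Theorem 15.2.3), the conditional distribution function of $\|S_n^\varepsilon\|_1-c_n$ converges in probability to that of $\Lambda(G)$. Proposition 4 then gives $\hat q_n-c_n\to q$ in probability.

The log-likelihood ratio of the alternative is $n^{-1/2}\sum u(X_i)-\frac12\int u^2dP+o_P(1)$, and $\int u\,dP=0$ (van der Vaart and Wellner (1996), Section 3.10). The alternative is thus contiguous, so $\hat q_n-c_n\to q$ under it as well.

Under the null, $(S_n,n^{-1/2}\sum u(X_i))$ converges to a centered Gaussian pair $(G,\zeta)$ with $\mathbb E(\zeta G)=K\in\mathcal C_1$. The change of measure with density $\exp(t\zeta-t^2\mathbb E\zeta^2/2)$ translates $G$ by $tK$. By Theorem 3(iii) and Le Cam's third lemma, $\|S_n\|_1-c_n\xrightarrow{w}\Lambda(G+K)$ under the alternative. The law of each $\Lambda(G+tK)$ is equivalent to that of $\Lambda(G)$, so it has no atom. With (4), this gives the stated limit.

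Now let $K\neq0$ and $\beta(t)=\mathbb P(\Lambda(G+tK)\le q)$. Anderson's inequality for $\|[G+tK]_d\|_1$ shows, in the limit, that $\beta$ is nonincreasing on $[0,\infty)$. The change of measure shows that $\beta$ is real analytic, and $\beta(t)\to0$ as $t\to\infty$ by (2) and (4). So $\beta$ is strictly decreasing on $[0,\infty)$, and $\beta(1)<\beta(0)=1-\alpha$. ∎

**Remark 13** *If $u$ is bounded with mean zero and $dP_n=(1+u/\sqrt n)\,dP$, the second moment operators of the two samples differ by exactly $K/\sqrt n$. For $K\ne0$ the test has nontrivial limiting power against this difference, even when $\sqrt n\,\|\Gamma_n-\Gamma\|_1$ tends to infinity.*

## References

[1] de Acosta, A. (1981): Inequalities for B-valued random vectors with applications to the strong law of large numbers, *Ann. Probab.* **9**, 157-161.

[2] Aizenman, M., Peled, R., Schenker, J., Shamis, M., Sodin, S. (2017): Matrix regularizing effects of Gaussian perturbations, *Commun. Contemp. Math.* **19**, 1750028.

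[3] Araujo, A., Giné, E. (1980): *The Central Limit Theorem for Real and Banach Valued Random Variables* (Wiley).

[4] del Barrio, E., Giné, E., Matrán, C. (1999): Central limit theorems for the Wasserstein distance between the empirical and the true distributions, *Ann. Probab.* **27**, 1009-1071.

[5] del Barrio, E., Loubes, J.-M. (2019): Central limit theorems for empirical transportation cost in general dimension, *Ann. Probab.* **47**, 926-951.

[6] Billingsley, P. (1968): *Convergence of Probability Measures* (Wiley).

[7] Bosq, D. (2000): *Linear Processes in Function Spaces* (Springer).

[8] Bubeck, S., Ding, J., Eldan, R., Rácz, M. (2016): Testing for high-dimensional geometry in random graphs, *Random Structures Algorithms* **49**, 503-532.

[9] Chatterjee, S. (2014): *Superconcentration and Related Topics* (Springer).

[10] Dauxois, J., Pousse, A., Romain, Y. (1982): Asymptotic theory for the principal component analysis of a vector random function, *J. Multivariate Anal.* **12**, 136-154.

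[11] Düker, M.-C., Zoubouloglou, P. (2025): Scaling limits for sample autocovariance operators of Hilbert space-valued linear processes, arXiv:2506.17168.

[12] El Machkouri, M., Volný, D., Wu, W.B. (2013): A central limit theorem for stationary random fields, *Stochastic Process. Appl.* **123**, 1-14.

[13] Kashlak, A., Aston, J., Nickl, R. (2019): Inference on covariance operators via concentration inequalities, *Sankhya A* **81**, 214-243.

[14] Latała, R. (2005): Some estimates of norms of random matrices, *Proc. Amer. Math. Soc.* **133**, 1273-1282.

[15] Lehmann, E.L., Romano, J.P. (2005): *Testing Statistical Hypotheses*, 3rd ed. (Springer).

[16] Lust-Piquard, F., Pisier, G. (1991): Non commutative Khintchine and Paley inequalities, *Ark. Mat.* **29**, 241-260.

[17] Mas, A. (2006): A sufficient condition for the CLT in the space of nuclear operators - Application to covariance of random functions, *Statist. Probab. Lett.* **76**, 1503-1509; hal-01820960.

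[18] Peled, R., Schenker, J., Shamis, M., Sodin, S. (2019): On the Wegner orbital model, *Int. Math. Res. Not.* **2019**, 1030-1058.

[19] Pigoli, D., Aston, J., Dryden, I., Secchi, P. (2014): Distances and inference for covariance operators, *Biometrika* **101**, 409-422.

[20] Rio, E. (2009): Upper bounds for minimal distances in the central limit theorem, *Ann. Inst. H. Poincaré Probab. Statist.* **45**, 802-817.

[21] Tomczak-Jaegermann, N. (1974): The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$, *Studia Math.* **50**, 163-182.

[22] van der Vaart, A.W., Wellner, J.A. (1996): *Weak Convergence and Empirical Processes* (Springer).

[23] Wu, W.B. (2005): Nonlinear system theory: another look at dependence, *Proc. Natl. Acad. Sci. USA* **102**, 14150-14154.
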